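# A Short Proof of Wellposedness by Perturbations in the Calculus of Variations

Claude

*Autonomous unpublished manuscript*

Bertirotti proved that a coercive one-dimensional integral functional which is Tikhonov wellposed in $W_0^{1,q}$ is wellposed under variationally convergent perturbations of the integrand, provided that these do not involve the derivative and obey uniform growth and local Lipschitz bounds. We give a shorter proof, using only Hölder's inequality and a finite $\varepsilon$-net in the uniform norm. It shows that, for such perturbations, every asymptotically minimizing sequence is a minimizing sequence of the unperturbed functional, whether or not a minimizer exists. An example shows that the uniformity of the Lipschitz bound cannot be dropped.

*Keywords:* calculus of variations, Tikhonov wellposedness, wellposedness by perturbations, variational convergence

*Mathematics Subject Classification:* 49K40

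## 1. Introduction

A minimization problem is Tikhonov wellposed when its approximate solutions converge to its unique solution. It is wellposed by perturbations, in the sense of Zolezzi [12], when the same is true of the approximate solutions of nearby problems. The second notion gives a precise form to Ulam's question [9] on the stability of variational problems under changes of the integrand.

Bobylev [3] and Sychev [8] studied this question for local minimizers. For global minimizers, Bertirotti [2, Theorem 4.1] considered the functionals

$$\int_a^b f(t,u,\dot u)\,dt+\int_a^b p(t,u)\,dt,\qquad u\in W_0^{1,q},$$

with $f$ coercive and the perturbations $p$ subject to uniform growth and local Lipschitz bounds. She proved that Tikhonov wellposedness implies wellposedness with respect to variational convergence. Villa later studied wellposedness of nonconvex multiple integrals [10] and Ulam's question [11]. We know these two papers only from their abstracts, and we are aware of no proof of Bertirotti's theorem other than the original one.

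That proof extracts weakly convergent subsequences from an asymptotically minimizing sequence. It identifies their limits by a theorem on variational convergence [5, Theorem IV.5] and returns to the whole sequence by uniqueness. It then passes from weak to strong convergence by means of the forcing functions of [5, Theorem I.12].

In this paper we remove all of these steps. We compare the sequence with finitely many of its own terms, rather than with the minimizer, and one inequality shows that it minimizes the unperturbed functional. Tikhonov wellposedness then gives the conclusion by its very definition. The argument also needs less: the lower limit inequality of variational convergence is applied only to constant sequences.

The ingredients are known. The coercivity and Lipschitz estimates are those of [2], the first in a shorter form. The net argument is a one-sided version of the classical proof that an equicontinuous, pointwise convergent sequence converges uniformly on totally bounded sets; see [4] for a general theory of one-sided equicontinuity. Deducing stability of minimizers from convergence that is uniform on bounded sets, or from similar notions, is also standard [1, 6, 7]. Our contribution is the observation that the hypotheses of [2] already give a one-sided uniform estimate, and that this estimate replaces the rest of the proof.

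Section 2 collects the definitions. Section 3 contains the theorem and its proof, and Section 4 gives two examples.

## 2. Definitions and preliminaries

Fix $q>1$, its conjugate exponent $q'$, and a norm $|\cdot|$ on $\mathbf R^N$. Let $X=W_0^{1,q}([a,b],\mathbf R^N)$ with its usual norm, and put $c=(b-a)^{1/q'}$. For $u\in X$, Hölder's inequality gives

$$|u(t)-u(\tau)|\le |t-\tau|^{1/q'}\|\dot u\|_q,\qquad \|u\|_\infty\le c\,\|\dot u\|_q. \tag{2.1}$$

We use the following elementary part of the Ascoli–Arzelà theorem.

**Lemma 2.1.** *Let $v_n\in X$ with $\sup_n\|\dot v_n\|_q<+\infty$. For every $\varepsilon>0$ there is $m$ such that $\min_{j\le m}\|v_n-v_j\|_\infty\le\varepsilon$ for all $n$.*

**Proof.** By (2.1) there is a finite grid $T\subset[a,b]$ such that every $v_n$ changes by at most $\varepsilon/3$ between any point and its nearest node. The restrictions $v_n|_T$ form a bounded set in a finite-dimensional space. Hence, for some $m$, each of them is within $\varepsilon/3$ of one of the first $m$ in the maximum norm. The triangle inequality concludes the proof. □

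Let $P$ be a set of parameters with a notion of convergent sequence, and let $I:X\times P\to(-\infty,+\infty]$. Fix $p_0\in P$ and write $V(p)=\inf_{u\in X}I(u,p)$. The following definitions are those used in [2].

**Definition 2.2.** The problem of minimizing $I(\cdot,p_0)$ is *Tikhonov wellposed* if it has a unique minimizer $u_0$ and $I(v_n,p_0)\to V(p_0)$ implies $v_n\to u_0$ strongly in $X$.

**Definition 2.3.** A sequence $v_n\in X$ is *asymptotically minimizing* for a sequence $p_n\in P$ if $V(p_n)>-\infty$ and $I(v_n,p_n)-V(p_n)\to0$.

**Definition 2.4.** The problem of minimizing $I(\cdot,p_0)$ is *wellposed by perturbations* if $V>-\infty$ on $P$, there is a unique minimizer $u_0$, and, whenever $p_n\to p_0$, every asymptotically minimizing sequence for $p_n$ converges strongly to $u_0$.

**Definition 2.5.** The functionals $I(\cdot,p_n)$ *converge variationally* to $I(\cdot,p_0)$ if

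1. $\liminf_n I(u_n,p_n)\ge I(u,p_0)$ whenever $u_n\rightharpoonup u$ weakly in $X$;
2. for each $u\in X$ there are $u_n\in X$ with $\limsup_n I(u_n,p_n)\le I(u,p_0)$.

Variational convergence implies

$$\liminf_n I(u,p_n)\ge I(u,p_0)\quad\text{for every }u\in X, \tag{2.2}$$

$$\limsup_n V(p_n)\le V(p_0). \tag{2.3}$$

Indeed, (2.2) is condition 1 with $u_n=u$. To get (2.3), use $V(p_n)\le I(u_n,p_n)$ in condition 2 and take the infimum over $u$. Pointwise convergence of $I(\cdot,p_n)$ to $I(\cdot,p_0)$ also implies (2.2) and (2.3).

## 3. Wellposedness by perturbations

Let $f:[a,b]\times\mathbf R^N\times\mathbf R^N\to\mathbf R$ be a Carathéodory function, that is, measurable in $t$ and continuous in the other variables for a.e. $t$. Let $P$ be a set of functions $p:[a,b]\times\mathbf R^N\to\mathbf R$, measurable in $t$. We consider the embedding

$$I(u,p)=F(u)+\int_a^b p(t,u(t))\,dt,\qquad F(u)=\int_a^b f(t,u(t),\dot u(t))\,dt, \tag{3.1}$$

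under two assumptions, in which the pointwise inequalities are required for a.e. $t$.

**(H1)** For each $r>0$ there is $M_r<+\infty$ such that every $p\in P$ admits $k_p\in L^1$ with $\|k_p\|_1\le M_r$ and

$$|p(t,s_1)-p(t,s_2)|\le k_p(t)|s_1-s_2|\qquad\text{for }|s_1|,|s_2|\le r.$$

**(H2)** There are $\delta>0$, $0<\gamma<q$ and a nonnegative $\theta\in L^1$ such that, for all $p\in P$ and $s,v\in\mathbf R^N$,

$$\begin{aligned} f(t,s,v)&\ge\delta|v|^q-\theta(t)(1+|s|^\gamma), &\qquad f(t,0,0)&\le\theta(t),\\ p(t,s)&\ge-\theta(t)(1+|s|^\gamma), & p(t,0)&\le\theta(t). \end{aligned}$$

By (H2), $F$ is well defined with values in $(-\infty,+\infty]$, and $|p(t,0)|\le\theta(t)$. Together with (H1), the latter bound shows that the integral of $p$ in (3.1) is always finite.

**Theorem 3.1.** *Assume (H1) and (H2). Then $V$ is bounded on $P$. If $p_n,p_0\in P$ satisfy (2.2) and (2.3), then every asymptotically minimizing sequence $v_n$ for $p_n$ satisfies*

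$$I(v_n,p_0)\to V(p_0).$$

**Proof.** (Step 1) By (H2) and (2.1), for all $u\in X$ and $p\in P$,

$$I(u,p)\ge\delta\|\dot u\|_q^q-2\|\theta\|_1\bigl(1+c^\gamma\|\dot u\|_q^\gamma\bigr),\qquad I(0,p)\le2\|\theta\|_1. \tag{3.2}$$

Since $\gamma<q$, it follows that $V$ is bounded. After discarding finitely many terms, $I(v_n,p_n)$ is therefore bounded. So each $F(v_n)$ is finite, $\|\dot v_n\|_q$ is bounded by (3.2), and $\|v_n\|_\infty\le r$ for some $r$ by (2.1).

(Step 2) Put

$$D_n(u)=\int_a^b[p_0(t,u(t))-p_n(t,u(t))]\,dt,$$

so that $I(u,p_0)=I(u,p_n)+D_n(u)$. Since $F(v_j)$ is finite, (2.2) at $u=v_j$ says that

$$\limsup_n D_n(v_j)\le0\quad\text{for each fixed }j. \tag{3.3}$$

Given $\varepsilon>0$, take $m$ from Lemma 2.1. By (H1), $|D_n(v_n)-D_n(v_j)|\le2M_r\|v_n-v_j\|_\infty$. Hence, for every $n$,

$$I(v_n,p_0)\le I(v_n,p_n)+\max_{j\le m}D_n(v_j)+2M_r\varepsilon. \tag{3.4}$$

As $n\to\infty$, the first term on the right has upper limit at most $V(p_0)$, by Definition 2.3 and (2.3). The second has upper limit at most $0$, by (3.3). Since $\varepsilon$ is arbitrary and $I(v_n,p_0)\ge V(p_0)$, the proof is complete. □

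**Corollary 3.2.** *Assume (H1) and (H2), and let $p_n\to p_0$ mean that $I(\cdot,p_n)$ converges variationally to $I(\cdot,p_0)$, or merely that (2.2) and (2.3) hold. If the problem of minimizing $I(\cdot,p_0)$ is Tikhonov wellposed, then it is wellposed by perturbations.*

**Proof.** By Theorem 3.1, $V$ is finite and every asymptotically minimizing sequence for $p_n\to p_0$ is minimizing for $I(\cdot,p_0)$. By Definition 2.2, it converges strongly to the unique minimizer. □

**Remark 3.3.** Corollary 3.2 contains Theorem 4.1 of [2] in full. That theorem has the same conclusion, for variational convergence. Besides Tikhonov wellposedness, it assumes (H1), $q\ge2$, convexity of the Carathéodory function $f$ in $v$, and, for all $p\in P$,

$$\delta|v|^q+\phi_2(t)|s|^{\gamma_2}+\phi_3(t)\le f(t,s,v),\qquad f(t,0,0)\le\phi_0(t),$$

$$-\psi_2(t)|s|^{\gamma_2}+\psi_3(t)\le p(t,s)\le\psi_0(t)+\psi_1(t)|s|^{\gamma_1}.$$

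Here $\delta>0$, $\phi_i,\psi_i\in L^{r_i}\subset L^1$, $r_2>1$, $\gamma_1>1$ and $1<\gamma_2<q(r_2-1)/r_2$. These inequalities give (H2) with

$$\gamma=\gamma_2,\qquad\theta=\sum_{i\in\{0,2,3\}}(|\phi_i|+|\psi_i|).$$

## 4. Examples

In both examples $[a,b]=[0,1]$, $N=1$, $p_0=0$, and $P$ consists of $p_0$ and the given functions $p_n$. We write $w_n(t)=\operatorname{dist}(t,\frac1n\mathbf Z)$. Then $w_n\in X$, $0\le w_n\le\frac1{2n}$, and $\dot w_n$ is constant, equal to $\pm1$, on each of $2n$ intervals.

The first example shows that Theorem 3.1 applies when there is no minimizer to compare with.

**Example 4.1.** Take $q=4$, $f=(v^2-1)^2+s^2$ and $p_n(t,s)=\sin(nt)\sin s$. Since $f\ge\frac12v^4-1$, assumptions (H1) and (H2) hold with $M_r=\theta=\gamma=1$ and $\delta=\frac12$. By the Riemann–Lebesgue lemma, $I(\cdot,p_n)\to F$ pointwise. We have $F(w_n)\to0$ and $F>0$ everywhere, so $V(p_0)=0$ is not attained. Nevertheless, Theorem 3.1 gives $F(v_n)\to0$ for every asymptotically minimizing sequence.

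The second example shows that the bound $\|k_p\|_1\le M_r$, on which (3.4) rests, cannot be omitted, even under variational convergence.

**Example 4.2.** Take $q=2$ and $f=v^2$, so that the unperturbed problem is Tikhonov wellposed with minimizer $0$. For $n\ge2$ put

$$\chi_n(z)=\max\{0,1-n^2|z|\},\qquad p_n(t,s)=-\chi_n(s-w_n(t)).$$

Then $-1\le p_n\le0$, so (H2) holds, and $p_n(t,\cdot)$ is Lipschitz with constant $n^2$.

Given $u\in X$, set $z=u-w_n$. Since $\dot u^2\ge1+2\dot w_n\dot z$,

$$\dot u^2-\chi_n(z)\ge(1-\chi_n(z))\dot u^2+2\dot w_n\,\chi_n(z)\dot z.$$

On each of the $2n$ intervals, the integral of $\chi_n(z)\dot z$ is at most $\int_{\mathbf R}\chi_n=n^{-2}$ in absolute value. Moreover $\chi_n(z)=0$ wherever $|u|>1/n$. Writing $T_nu=\operatorname{sgn}(u)\max\{|u|-1/n,0\}$, we obtain

$$I(u,p_n)\ge F(T_nu)-\frac4n. \tag{4.1}$$

If $u_n\rightharpoonup u$, then $T_nu_n$ is bounded in $X$ and converges uniformly to $u$, so $T_nu_n\rightharpoonup u$. Thus (4.1) and the weak lower semicontinuity of $F$ give condition 1 of Definition 2.5. Condition 2 holds with $u_n=u$, because $p_n\le0$. Hence $I(\cdot,p_n)$ converges variationally to $F$.

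Finally, $V(p_n)\ge-4/n$ by (4.1), while $I(w_n,p_n)=0$. So $w_n$ is asymptotically minimizing. Since $\|\dot w_n\|_2=1$, it does not converge strongly to $0$.
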